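# Equilibrium Payoff Sets of Continuous Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Sun showed that a continuous dynamic game with almost perfect information has a compact set of subgame-perfect equilibrium payoffs when Nature's moves are atomless. We determine what this set can be without that condition. For games with at least two players, compact action and state spaces, and Borel behavior strategies, we prove two results. (1) The nonempty sets that occur are exactly the bounded analytic sets for two stages, and exactly the bounded $\boldsymbol\Sigma^1_2$ sets for three or more stages. (2) For each number of players, a single finite-horizon game with polynomial payoffs and no Nature yields every nonempty $\boldsymbol\Sigma^1_2$ subset of the unit cube as its starting point varies. As an application, we obtain a two-player polynomial game for which the Lebesgue measurability of the equilibrium payoff set is independent of ZFC, if ZFC is consistent. If one action is allowed to be binary, the existence of equilibrium in polynomial games is algorithmically undecidable.

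## 1 Introduction

The set of subgame-perfect equilibrium payoffs is the basic object in the recursive analysis of dynamic games. Existence proofs for games with infinite action sets pass this set backwards from stage to stage, and they need it to stay compact. It does so for pure strategies in deterministic continuous games with perfect information; see Harris (1985) and Hellwig and Leininger (1987).

With simultaneous moves or with Nature, a limit of equilibrium payoffs need not be an equilibrium payoff, and existence can fail; see Harris, Reny and Robson (1995) and Luttmer and Mariotti (2003). Harris, Reny and Robson restored existence by public randomization. He and Sun (2015, 2020) proved that the equilibrium payoff set is nonempty and compact whenever Nature's move is atomless at every stage. Barelli and Duggan (2021) showed that public randomization then adds no payoffs.

These results leave open what the payoff set looks like when the atomless condition fails. One might expect a compact set with a few limit points removed. We give a complete description, and it is very different.

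Theorem 1 concerns continuous games with compact spaces and $n\ge2$ players. The nonempty payoff sets are exactly the compact sets for one stage, the bounded analytic sets for two stages, and the bounded $\boldsymbol\Sigma^1_2$ sets for three stages. (A $\boldsymbol\Sigma^1_2$ set is a projection of the complement of an analytic set.) Further stages, even infinitely many, add nothing. All these sets arise in games with smooth payoffs, actions in cubes, and no Nature.

A smooth function can encode an arbitrary closed set, so one may hope that algebraic assumptions restore regularity. In a one-stage polynomial game, every mixed strategy is equivalent to one with boundedly many atoms (Stein, Ozdaglar and Parrilo, 2008), and the payoff set is therefore semi-algebraic. Theorem 2 shows that no such regularity survives in dynamic games. One finite-horizon game, whose payoffs are polynomials with rational coefficients, realizes every nonempty $\boldsymbol\Sigma^1_2$ subset of $[0,1]^n$ at some starting point. The independence and undecidability results follow from its proof.

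The closest earlier results concern finite static games. Lehrer, Solan and Viossat (2011) showed that the Nash payoff sets of bimatrix games are the nonempty finite unions of rectangles. Vigeral showed that with three or more players they are the nonempty compact semi-algebraic sets. See also Datta (2003), Levy (2016), and Vigeral and Viossat (2016). Descriptive set theory has been applied to the values of games with merely measurable payoffs, for example by Prikry and Sudderth (2016). In our games the data are continuous on compact sets, and the complexity comes from subgame perfection.

The construction has three steps. First, players can replace a missing public signal by a jointly controlled lottery, as in Aumann and Maschler (1995), but only if they have enough costless messages. This lets a game test whether its starting point lies in a given set. Second, a choice on the equilibrium path acts as an existential quantifier, and the need to deter all deviations acts as a universal one. Third, a game of hide-and-seek forces a player to mix uniformly over finitely many points. This defines the integers inside a polynomial game.

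Section 2 states the model and the two theorems. Section 3 gives the application, and Section 4 considers games that come close to satisfying the atomless condition. Proofs are collected in Section 5.

## 2 Model and main results

We use the continuous games of He and Sun (2015, Section 4.2), with compact spaces. Write $\mathcal M(X)$ for the Borel probability measures on $X$ with the weak topology, and let $\mathbb N=\{1,2,\dots\}$.

There are players $1,\dots,n$ and Nature. The starting points form a compact metric space $H_0$. For each stage $t\ge1$, the following are given.

1. Player $i$ has a continuous, nonempty and compact valued action correspondence $A_{ti}$ from $H_{t-1}$ to a compact metric space $X_{ti}$. The players move simultaneously. Put $A_t=\prod_{i=1}^nA_{ti}$.
2. Nature has a continuous, nonempty and closed valued correspondence $A_{t0}$ from $\mathrm{Gr}(A_t)$ to a compact metric space $S_t$. Its move has law $f_{t0}(h,x)\in\mathcal M(S_t)$, which is continuous in $(h,x)$ and carried by $A_{t0}(h,x)$.
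3. The histories up to stage $t$ form the set $H_t=\mathrm{Gr}(A_{t0})$. They are observed by all players.

The payoff function $u$ is a continuous map from the compact space of infinite plays to $\mathbb R^n$. The game has *horizon* $T$ if nobody, including Nature, has a choice after stage $T$.

A strategy of player $i$ is a sequence of Borel maps $f_{ti}\colon H_{t-1}\to\mathcal M(X_{ti})$ such that $f_{ti}(h)$ is carried by $A_{ti}(h)$.

**Definition 1.** A *subgame-perfect equilibrium* (SPE) is a strategy profile from which no player can profitably deviate after any history. An SPE *at* $h$ is an SPE of the subgame that begins at $h$. The set of payoff vectors of the SPE at $h$ is denoted by $E(h)$.

Thus an SPE of the whole game is jointly measurable in the starting point and the later moves.

A subset of a Polish space is *analytic* if it is the projection of a Borel subset of its product with another Polish space. Complements of analytic sets are *coanalytic*, and projections of coanalytic sets are $\boldsymbol\Sigma^1_2$. The last class contains the analytic and coanalytic sets, and is closed under finite unions, finite intersections and projections. A *cube* is a set $[0,1]^d$ with $d\ge0$.

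**Definition 2.** Consider a finite-horizon game without Nature in which $H_0$ and all action sets are cubes, and the action sets do not depend on the history. The game is *smooth* if $u$ is $C^\infty$. It is *polynomial* if each $u_i$ is a polynomial with rational coefficients in the starting point and the actions.

**Theorem 1.** *Let $n\ge2$ and $1\le T\le\infty$. A nonempty set $C\subseteq\mathbb R^n$ equals $E(h_0)$ for some starting point of some $n$-player continuous game with horizon $T$ if and only if*

1. *$C$ is compact, when $T=1$;*
2. *$C$ is bounded and analytic, when $T=2$;*
3. *$C$ is bounded and $\boldsymbol\Sigma^1_2$, when $T\ge3$.*

*In each case the game can be chosen smooth, with $\min\{T,3\}$ stages.*

**Theorem 2.** *For each $n\ge2$ there is an $n$-player polynomial game with $H_0=[0,1]^{n+1}$ such that the sets $E(h_0)$, $h_0\in H_0$, are exactly the nonempty $\boldsymbol\Sigma^1_2$ subsets of $[0,1]^n$.*

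**Remark 1.** In both constructions only players 1 and 2 have choices. The horizon in Theorem 2 is finite and depends only on $n$. We have not tried to minimize it.

## 3 Undecidable questions about polynomial games

The first application concerns one specific game with no parameter.

**Corollary 1.** *Assume that ZFC is consistent. There is a two-player polynomial game with a single starting point $h_0$ for which the statement "$E(h_0)$ is Lebesgue measurable" can be neither proved nor refuted in ZFC.*

We turn to existence. Call a game *polynomial with one binary action* if it is polynomial except that, at one stage, one player chooses from a two-point set.

**Corollary 2.** *Among two-player polynomial games with one binary action, there are*

1. *a game with $H_0=[0,1]^2$ for which the sets $\{w:E(r,w)\neq\emptyset\}$, $r\in[0,1]$, are exactly the $\boldsymbol\Sigma^1_2$ subsets of $[0,1]$; in particular, $\{h_0:E(h_0)\ne\emptyset\}$ is neither analytic nor coanalytic;*
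2. *a game with $H_0=[0,1]$ for which no algorithm decides, given $k\in\mathbb N$, whether there is an SPE at $1/k$.*

Hence no Borel condition on the coefficients of such a game is necessary and sufficient for existence.

**Corollary 3.** *There is a four-stage, two-player continuous game with $H_0=[0,1]$ and without Nature that has an SPE at every history, but has no SPE.*

**Remark 2.** The forward induction step of He and Sun (2015) assembles equilibria of subgames into jointly measurable strategies. Corollary 3 shows that, without atomless transitions, joint measurability can be the only obstacle to existence.

## 4 Variations of the main result

### 4.1 A single stage without atomless transitions

By Proposition 3 of He and Sun (2015), $E(h_0)$ is compact if Nature's move is atomless at every stage. An exception at one stage already produces all the sets of Theorem 1.

**Proposition 1.** *Let $n\ge2$. Every nonempty bounded $\boldsymbol\Sigma^1_2$ subset of $\mathbb R^n$ is the SPE payoff set of a three-stage continuous game in which Nature's moves at stages 1 and 3 are uniformly distributed on $[0,1]$.*

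### 4.2 Perfect information and pure strategies

With perfect information, the pure-strategy SPE payoffs form a compact set if Nature is absent or atomless (He and Sun, 2020). One toss of a coin changes this.

**Proposition 2.** *Let $C\subseteq[0,1]$ be a nonempty $\boldsymbol\Sigma^1_2$ set. There is an eight-stage, two-player continuous game with perfect information whose set of pure-strategy SPE payoffs is $C\times\{0\}$. Nature moves once, and its law is always supported on at most two points.*

## 5 Appendix

### 5.1 Technical preparations

We first list the standard facts that we need. Sections of sets are indicated by subscripts.

**Lemma 1.** *Let $X$ and $Y$ be Polish spaces.*

1. *There are a coanalytic set $D\subseteq\{0,1\}^{\mathbb N}$, an analytic set $G\subseteq\{0,1\}^{\mathbb N}\times X$ and a coanalytic set $G'\subseteq\{0,1\}^{\mathbb N}\times X$ such that $G_d=G'_d$ for $d\in D$, and these sections are exactly the Borel subsets of $X$.*
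2. *If $R\subseteq X\times Y$ is analytic, so is $\{(x,\rho)\in X\times\mathcal M(Y):\rho(R_x)=1\}$.*
3. *A nonempty valued correspondence with closed graph between compact metric spaces has a Borel selection.*
4. *Every closed subset of $\mathbb R^d$ is the zero set of a nonnegative $C^\infty$ function.*

Parts (1) and (2) follow from Theorems 35.5 and 29.26 of Kechris (1995). Part (3) follows from Theorems 18.13 and 18.20 of Aliprantis and Border (2006). Part (4) is a classical theorem of Whitney.

Let $\limsup F_k$ denote the set of points lying in infinitely many of the sets $F_k$. For a cube $H$ and $F\subseteq H\times[0,1]^2$, put
$$F^*=\{h\in H:\ \exists y\in[0,1]\ \ \forall b\in[0,1]\ \ (h,y,b)\in F\}.$$

**Lemma 2.** *Let $C$ be a subset of a cube $H$.*

1. *If $C$ is analytic, it is the projection of $\limsup F_k$ for some closed sets $F_k\subseteq H\times[0,1]$.*
2. *$C$ is $\boldsymbol\Sigma^1_2$ if and only if $C=F^*$ for some $F_\sigma$ set $F$.*

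*Proof.* Let $\mathcal N$ be the set of numbers $\sum_k2\epsilon_k3^{-k}$, where $\epsilon_k\in\{0,1\}$ and $\epsilon_k=1$ infinitely often. It is a $G_\delta$ subset of $[0,1]$ homeomorphic to $\mathbb N^{\mathbb N}$. Hence an analytic subset of $H$ is the projection of a relatively closed set $G\subseteq H\times\mathcal N$. Let $F_k$ consist of the points of the closure of $G$ whose last coordinate has $\epsilon_k=1$. Then $\limsup F_k=G$, which proves (1).

Every Polish space is Borel isomorphic to a Borel subset of $[0,1]$. So a $\boldsymbol\Sigma^1_2$ set $C$ is the projection of a coanalytic subset of $H\times[0,1]$. By the preceding paragraph, the complement of that subset is the projection of a $G_\delta$ set in $H\times[0,1]^2$. Take $F$ to be the complement of this $G_\delta$ set. The converse follows from the definitions. ∎

**Lemma 3.** *Let $X$ and $Y$ be Polish, with $Y$ uncountable. There are a coanalytic set $D\subseteq\{0,1\}^{\mathbb N}$ and an analytic set $R\subseteq\{0,1\}^{\mathbb N}\times X\times Y$ such that the sets $R_d$, $d\in D$, are exactly the graphs of the Borel maps from $X$ to $Y$.*

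*Proof.* Identify $Y$ with $\{0,1\}^{\mathbb N}$ by a Borel isomorphism, and apply Lemma 1(1) to $X\times\mathbb N$. Put $(d,x,y)\in R$ if $(d,x,k)\in G$ whenever $y_k=1$, and $(d,x,k)\notin G'$ whenever $y_k=0$. ∎

### 5.2 Games that test membership in a set

The *type* of a game or a map is either smooth or polynomial. We verify equilibria by the one-step deviation principle throughout.

**Definition 3.** A two-player smooth or polynomial game $\Gamma$ with payoff function $g$ is a *test* if

- **(T1)** $g_1+g_2\le0$ on every play;
- **(T2)** $\Gamma$ has an SPE, called the *default*, in which player 1's continuation payoff after the first stage is nonpositive for all starting points and all first-stage actions.

It is a test *for* the set $F=\{h\in H_0:0\in E(h)\}$. It is *uniform* if a single SPE has payoff $0$ at every $h\in F$.

A set with a uniform test is Borel, being the zero set of the payoff function of an SPE. If $F$ is Borel, uniformity follows once we have jointly measurable equilibria with payoff $0$ at the points of $F$, since the default can be played elsewhere.

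The simplest test has one stage with no choices and payoff $(-\kappa(h),-\kappa(h))$, where $\kappa\ge0$. It is a uniform test for the zero set of $\kappa$.

The next lemma turns a test into a game with prescribed payoffs without adding a stage. It uses two devices from finite games. Each player's payoff is named by the opponent, as in Lehrer, Solan and Viossat (2011). There is also a fallback equilibrium, as in Vigeral and Viossat (2016).

**Lemma 4.** *Let $H$ and $Z$ be cubes, and let $\Gamma$ be a test for $F\subseteq H\times Z$. Let $p\colon H\to\mathbb R^n$ and $q\colon H\times Z\to\mathbb R^n$ have the same type as $\Gamma$. There is an $n$-player game $\Gamma_Z[p,q]$, of the same type and horizon and with starting points $H$, that has the following properties.*

1. *$E(h)=\{p(h)\}\cup\{q(h,z):(h,z)\in F\}$.*
2. *Some SPE has payoff $p(h)$ at every $h$. If $\Gamma$ is uniform, $B\subseteq H$ is Borel, and $z(\cdot)$ is a Borel map on $B$ with graph in $F$, then some SPE has payoff $q(h,z(h))$ on $B$ and $p(h)$ elsewhere.*
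3. *If $n=2$, $q$ does not depend on $z$, $p_1+p_2\le0$ and $q_1+q_2\le0$, then (T1) holds. If also $p_1\le0$ and $q_1\le0$, then (T2) holds.*

When $Z$ is a single point we write $\Gamma[p,q]$.

*Proof.* The players move as in $\Gamma$. At the first stage, each player $i\in\{1,2\}$ also chooses $(e_i,z_i)\in[0,1]\times Z$. Fix a positive integer $M\ge\max|q_1-p_1|$, and put
$$c=(1-e_1)+(1-e_2)+|z_1-z_2|^2.$$
Let $\omega$ denote the moves made in $\Gamma$. For $\{i,j\}=\{1,2\}$, define
$$\tilde u_i=e_1e_2\,g_i(h,z_1,\omega)-Me_ic,\qquad u_i=\tilde u_i+(1-e_j)p_i(h)+e_jq_i(h,z_j).$$
A player $i\ge3$ has no choices and receives $(1-e_1)p_i(h)+e_1q_i(h,z_1)$.

Player $i\in\{1,2\}$ cannot affect $u_i-\tilde u_i$, so incentives are governed by the *net payoff* $\tilde u_i$. After the first stage, $\tilde u_i$ is a nonnegative multiple of $g_i$ plus a constant. Hence any continuation equilibrium of $\Gamma$ from the starting point $(h,z_1)$ remains one in the new game.

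*An equilibrium with payoff $p(h)$.* Both players choose $e_i=0$ and set their other first-stage coordinates to $0$. After the first stage they always follow the default of $\Gamma$. A first-stage deviation has net payoff $-Me_ic\le0$, so this is an SPE.

*An equilibrium with payoff $q(h,z)$.* Let $(h,z)\in F$, and let $\tau$ be an SPE of $\Gamma$ at $(h,z)$ with payoff $0$. Both players choose $e_i=1$ and $z_i=z$, and make their first moves in $\Gamma$ according to $\tau$. Afterwards they follow $\tau$ if $z_1=z$, and the default otherwise.

After a unilateral first-stage deviation by player $i$, the expectation of $g_i$ is nonpositive. If $z_1=z$, this holds because $\tau$ is an equilibrium with payoff $0$. Otherwise $i=1$ and it holds by (T2). So no deviation has positive net payoff. Under the hypotheses of (2), these strategies are jointly measurable in $h$. This proves (2) and one inclusion in (1).

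*There are no other payoffs.* Consider any SPE at $h$. Each player can secure net payoff $0$ by choosing $e_i=0$. By (T1),
$$\tilde u_1+\tilde u_2\le-M(e_1+e_2)c.$$
Therefore both expected net payoffs are $0$. Moreover, almost surely either $e_1=e_2=0$, or $e_1=e_2=1$ and $z_1=z_2$.

Independent random variables that are almost surely equal are almost surely constant. So either $e_1=e_2=0$ almost surely, and the payoff is $p(h)$, or $e_1=e_2=1$ and $z_1=z_2=z$ almost surely for some $z$, and the payoff is $q(h,z)$. In the second case, restrict the equilibrium to the histories with these values of $e_i$ and $z_i$. This gives an SPE of $\Gamma$ at $(h,z)$ with payoff $0$. Hence $(h,z)\in F$, and (1) follows.

*Part (3).* Under its hypotheses,
$$u_1+u_2\le-M(e_1+e_2)c+(1-e_1)(p_1+p_2)+e_1(q_1+q_2)+(e_2-e_1)(q_1-p_1).$$
The numbers $e_1+e_2$ and $2-e_1-e_2$ are both at least $|e_1-e_2|$, and one of them is at least $1$. Thus $(e_1+e_2)c\ge|e_1-e_2|$, and the right side is nonpositive. If $p_1,q_1\le0$, the equilibrium with payoff $p$ satisfies (T2), because the default of $\Gamma$ does. ∎

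**Lemma 5.** *Let $\Gamma$ be a test with $T$ stages for $F\subseteq H\times[0,1]$.*

1. *The projection $\exists F$ of $F$ on $H$ has a test of the same type with $T$ stages. This test is uniform if $\Gamma$ is uniform, $\exists F$ is Borel, and $F$ contains the graph of a Borel map defined on $\exists F$.*
2. *If $\Gamma$ is uniform, the set $\forall F=\{h:F_h=[0,1]\}$ has a test of the same type with $T+1$ stages. This test is uniform if $\forall F$ is Borel.*

*Proof.* For (1), take $\Gamma_{[0,1]}[(-1,-1),0]$.

For (2), let player 2 choose $b\in[0,1]$, and then play $\Gamma[(-2,1),0]$ from the starting point $(h,b)$. Property (T1) follows from Lemma 4(3). For (T2), let player 2 choose $b=0$ and use the equilibrium with payoff $(-2,1)$ after every $b$.

If $(h,b)\notin F$ for some $b$, that choice gives player 2 the payoff $1$ in every continuation equilibrium. So $0\notin E(h)$. On the other hand, Lemma 4(2) provides a single continuation equilibrium with payoff $0$ throughout $F$. Together with the choice $b=0$, it is an SPE with payoff $0$ at every $h\in\forall F$. ∎

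**Lemma 6.**

1. *If $F_1,F_2,\dots$ are closed subsets of a cube $H$, then $\limsup F_k$ has a uniform smooth test with two stages.*
2. *The subset $(0,1]$ of $H=[0,1]$ has a uniform polynomial test.*

*Proof.* Let $\theta\in(0,1)$, and let $\kappa\ge0$ be a function on $H\times[0,1]$ with $\kappa(h,0)=0$. Write $K_h=\{\xi:\kappa(h,\xi)=0\}$. At stage 1, player $i$ sends a message $\xi_i\in[0,1]$ at cost $\kappa(h,\xi_i)$. At stage 2, the players play the mixed extension of
$$\begin{array}{c|cc}&L&R\\\hline L&(1-\theta,\ \theta-1)&(-1,-1)\\R&(-1,-1)&(-\theta,\ \theta)\end{array}$$
so each chooses a probability in $[0,1]$ and payoffs are bilinear. Both $(L,L)$ and $(R,R)$ are Nash equilibria. Property (T1) is clear. For (T2), let both players send $0$ and always play $(R,R)$.

*Claim.* If $K_h$ is finite and $0\in E(h)$, then $\theta$ is the value of a zero-sum matrix game with entries in $\{0,1\}$ and at most $|K_h|$ rows and columns.

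Indeed, in an SPE with payoff $0$, the payoffs sum to zero almost surely. So the messages have finite supports in $K_h$. Each pair of messages from these supports is followed surely by $(L,L)$ or surely by $(R,R)$. Give the pair the entry $1$ in the first case and $0$ in the second. Player 1 receives the entry minus $\theta$, and player 2 receives the negative of this. The message distributions thus form a saddle point of the matrix with value $\theta$, which proves the claim.

(1) Take $\theta$ irrational. Let $K$ be the set of pairs $(h,\sum_k2\epsilon_k3^{-k})$, with $\epsilon_k\in\{0,1\}$, such that $h\in F_k$ whenever $\epsilon_k=1$. This set is closed. Let $\kappa$ be smooth with zero set $K$.

If $h\notin\limsup F_k$, then $K_h$ is finite. The value of an integer matrix game is rational, being the value of a linear program with integer data. By the claim, $0\notin E(h)$.

If $h\in\limsup F_k$, let $k_1<k_2<\cdots$ be the indices with $h\in F_k$. Player $i$ sends a message in $K_h$ whose digits $\epsilon^i_{k_m}$ are independent fair bits. If both messages lie in $K_h$, put
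$$U=\sum_m2^{-m}\big((\epsilon^1_{k_m}+\epsilon^2_{k_m})\bmod2\big),$$
and play $(L,L)$ if $U\le\theta$ and $(R,R)$ otherwise. If $\xi_1\notin K_h$, play $(R,R)$. If only $\xi_2\notin K_h$, play $(L,L)$.

Whichever message in $K_h$ a player sends, $U$ is uniformly distributed and his expected payoff is $0$. Any other message gives him a negative payoff. This is an SPE with payoff $0$, and it is jointly measurable in $h$.

(2) Take $\theta=1/2$ and $\kappa(h,\xi)=\xi^2(\xi-h)^2$, so that $K_h=\{0,h\}$. At $h=0$ the claim excludes the payoff $0$. For $h>0$, each player sends $0$ and $h$ with equal probabilities. After messages in $K_h$, they play $(L,L)$ if the messages agree and $(R,R)$ if they differ. Other messages are treated as in (1). ∎

### 5.3 Proof of Theorem 1

For $h\in H_{t-1}$, call $\alpha\in\prod_i\mathcal M(A_{ti}(h))$ *feasible*, and let $\nu(h,\alpha)\in\mathcal M(H_t)$ be the resulting law of the next history. The feasible pairs $(h,\alpha)$ form a closed set, on which $\nu$ is continuous. All payoffs lie in $V=[-\gamma,\gamma]^n$ for some $\gamma>0$, so $E(h_0)$ is bounded.

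#### 5.3.1 Necessity for an arbitrary horizon

Regard every game as having infinitely many stages. Let $\mathcal H$ be the disjoint union of the sets $H_t$. Let $Y$ be the product of the disjoint union of the spaces $\prod_i\mathcal M(X_{ti})$ with $V$.

A Borel map $(\alpha,v)\colon\mathcal H\to Y$ consists of an SPE and its continuation payoffs if and only if the following hold at every history $h$.

- **(a)** $\alpha(h)$ is feasible, and each $v_i(h)$ lies between the minimum and the maximum of $u_i$ over the plays extending $h$.
- **(b)** $v(h)=\int v\,d\nu(h,\alpha(h))$.
- **(c)** $v_i(h)\ge\int v_i\,d\nu\big(h,(\delta_{x_i},\alpha_{-i}(h))\big)$ for every $i$ and every available action $x_i$.

Indeed, $u$ is uniformly continuous, so the intervals in (a) shrink uniformly as the length of $h$ grows. Hence (a) and (b) say that $v$ is the payoff function of $\alpha$. Condition (c) is then the one-step deviation condition.

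Apply Lemma 3 to $\mathcal H$ and $Y$. For $d\in D$, write $(\alpha_d,v_d)$ for the map with graph $R_d$. Let $L$ be the set of triples $(d,\mu,w)$ for which some $\rho\in\mathcal M(\mathcal H\times Y)$ has marginal $\mu$ on $\mathcal H$, satisfies $\rho(R_d)=1$, and gives the $V$-coordinate mean $w$. By Lemma 1(2), $L$ is analytic. For $d\in D$,
$$(d,\mu,w)\in L\iff w=\int v_d\,d\mu.$$

Let $W$ be the set of pairs $(d,h)$ for which there is $(\alpha,v)\in Y$ with $(d,h,\alpha,v)\in R$ and one of the following properties:

- $(h,\alpha,v)$ violates (a);
- $\alpha$ is feasible and $(d,\nu(h,\alpha),w)\in L$ for some $w\ne v$;
- $\alpha$ is feasible and $\big(d,\nu(h,(\delta_{x_i},\alpha_{-i})),w\big)\in L$ for some $i$, some available $x_i$ and some $w$ with $w_i>v_i$.

Condition (a) is Borel, since the minimum and maximum are semicontinuous in $h$. So $W$ is analytic. For $d\in D$, we have $(d,h)\notin W$ exactly when $(\alpha_d,v_d)$ satisfies (a)–(c) at $h$.

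Thus $w\in E(h_0)$ if and only if there is $d$ such that
$$d\in D,\qquad(d,h)\notin W\text{ for all }h\text{ that start at }h_0,\qquad(d,h_0,\alpha,w)\in R\text{ for some }\alpha.$$
The first two conditions are coanalytic and the third is analytic. Therefore $E(h_0)$ is $\boldsymbol\Sigma^1_2$.

#### 5.3.2 Necessity for one and two stages

In a one-stage continuous game, equilibria exist by Glicksberg (1952). The triples consisting of a starting point, an equilibrium and its payoff form a compact set. This settles $T=1$.

Let $T=2$, and let $Q$ be the restriction of $E$ to $H_1$. By the preceding paragraph, $Q$ is nonempty valued with compact graph. By Lemma 1(3), a second-stage equilibrium with payoff $v$ can be chosen as a Borel function of $(h_1,v)\in\mathrm{Gr}(Q)$. Hence every Borel selection of $Q$ is generated by second-stage equilibrium strategies.

The function $m_i(h_1)=\min\{v_i:v\in Q(h_1)\}$ is lower semicontinuous. Apply Lemma 1(3) to $(h_1,a)\mapsto\{v\in Q(h_1):v_i=a\}$ on its domain, and put $a=m_i(h_1)$. This gives a Borel selection $p^i$ of $Q$ with $p^i_i=m_i$.

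We claim that $w\in E(h_0)$ if and only if there are a feasible $\alpha$ and $\rho\in\mathcal M(\mathrm{Gr}(Q))$ such that:

1. the marginal of $\rho$ on $H_1$ is $\nu(h_0,\alpha)$;
2. $\inf_\phi\int|v-\phi(h_1)|\,d\rho=0$, where $\phi$ ranges over the continuous maps from $H_1$ to $\mathbb R^n$;
3. $\int\psi(x_i)(v_i-w_i)\,d\rho=0$ for all $i$ and all continuous real functions $\psi$ on $X_{1i}$;
4. $\int m_i\,d\nu\big(h_0,(\delta_{x_i},\alpha_{-i})\big)\le w_i$ for all $i$ and all $x_i\in A_{1i}(h_0)$.

Conditions 1, 3 and 4 are closed in $(w,\alpha,\rho)$, and condition 2 is $G_\delta$. So the claim implies that $E(h_0)$ is analytic.

Condition 2 says that $v$ is $\rho$-almost surely a Borel function of $h_1$. Given an SPE with payoff $w$, let $\rho$ be the joint law of $h_1$ and the continuation payoff. Almost every action played by $i$ earns $w_i$, and no action earns more. So conditions 1–4 hold.

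Conversely, assume conditions 1–4. There is a Borel selection $q$ of $Q$ with $v=q(h_1)$ almost surely. By condition 3, $\alpha_i$-almost every action earns exactly $w_i$ against $\alpha_{-i}$ under $q$. So the Borel set $B_i$ of actions that earn more is $\alpha_i$-null.

Following Simon and Zame (1990), replace $q$ by $p^i$ at the histories where $x_i\in B_i$ and $x_j\notin B_j$ for all $j\ne i$. The payoffs of actions outside $B_i$ are unchanged. Actions in $B_i$ now earn at most $w_i$, by condition 4. We obtain an SPE with payoff $w$, as claimed.

#### 5.3.3 Sufficiency

After a positive affine change of payoffs, assume $C\subseteq[0,1]^n$. Put $Z=[0,1]^n\times[0,1]$. In each case there is a smooth test $\Gamma$, with the required number of stages, for a subset of $Z$ whose projection on $[0,1]^n$ is $C$.

- If $C$ is compact, use Lemma 1(4) and the one-stage test for $C\times[0,1]$.
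- If $C$ is analytic, use Lemmas 2(1) and 6(1).
- If $C$ is $\boldsymbol\Sigma^1_2$, write $C=F^*$ as in Lemma 2(2). The set $F$ is an increasing union of closed sets, so Lemma 6(1) gives it a uniform two-stage test. Lemma 5(2) then gives a three-stage test for $\forall F$.

Fix $w^*\in C$. Apply Lemma 4 with $H$ a single point, $p=w^*$ and $q(w,y)=w$. The payoff set of $\Gamma_Z[p,q]$ is $C$. ∎

### 5.4 Proof of Theorem 2

Let $\mathcal U$ be the class of subsets of cubes that have a uniform polynomial test. All polynomials below have rational coefficients.

**Lemma 7.** *The class $\mathcal U$ is closed under preimages by polynomial maps between cubes, finite unions and finite intersections. It contains $\{P\ge0\}$ and $\{P>0\}$ for every polynomial $P$ on a cube.*

*Proof.* For preimages, substitute the polynomial map for the starting point.

Let $\Gamma^0$ and $\Gamma^1$ be uniform polynomial tests for $F^0,F^1\subseteq H$. From a starting point $(h,b)\in H\times[0,1]$, play $\Gamma^0[(-1,-1),0]$ and then $\Gamma^1[(-1,-1),0]$, both from $h$. If their payoffs are $g^0$ and $g^1$, player $i$ receives
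$$(1-b)g^0_i+bg^1_i-b(1-b).$$
Playing an SPE of each component, without regard to the other, gives an SPE. So Lemma 4(3) shows that this game is a test.

Payoff $0$ requires $b\in\{0,1\}$, since both components satisfy (T1). If $b=0$, an SPE restricts to an SPE of the first component, so payoff $0$ requires $h\in F^0$. If $b=1$ and $h\notin F^1$, every continuation equilibrium after the first component pays $(-1,-1)$. Conversely, the equilibria of Lemma 4(2) give payoff $0$ throughout
$$F=(F^0\times\{0\})\cup(F^1\times\{1\}).$$
Hence $F\in\mathcal U$, and Lemma 5(1) gives $F^0\cup F^1=\exists F\in\mathcal U$.

The set $H\times(0,1)$ is the preimage of $(0,1]$ under $(h,b)\mapsto b(1-b)$, so it is in $\mathcal U$ by Lemma 6(2). Lemma 5(2) now gives
$$F^0\cap F^1=\forall\big(F\cup(H\times(0,1))\big)\in\mathcal U.$$

Finally, scale $P$ so that $|P|\le1$. The zero set of $(P(h)-z)^2$ in $H\times[0,1]$ is in $\mathcal U$, and so is its intersection with $H\times(0,1]$. The projections of these two sets are $\{P\ge0\}$ and $\{P>0\}$. Apply Lemma 5(1) with the map $z=P(h)$. ∎

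The next lemma is the step that goes beyond semi-algebraic sets. Put $\Lambda=\{1/k:k\in\mathbb N\}$.

**Lemma 8.** *Both $\Lambda$ and $[0,1]\setminus\Lambda$ belong to $\mathcal U$.*

*Proof.* By Lemma 7, there is a uniform polynomial test $\Gamma$ for
$$\{(h,a_1,a_2,z)\in[0,1]^4:z=\mathbf 1_{\{a_1=a_2\}}\}.$$
Consider the following game with starting point $h\in[0,1]$.

1. The players simultaneously choose locations $a_1,a_2\in[0,1]$.
2. Player 1 reports $z\in[0,1]$. The report is *true* if $z=\mathbf 1_{\{a_1=a_2\}}$.
3. They play $\Gamma[(-1,-1),(z-h,h-z)]$ from $(h,a_1,a_2,z)$.

Property (T1) follows from Lemma 4(3). Always continuing with payoff $(-1,-1)$ gives (T2). After a false report, the only equilibrium payoff is $(-1,-1)$. After a true report, there is exactly one other, namely $(z-h,h-z)$.

Since $z-h\ge-1$, every pair of locations can be followed by an equilibrium in which player 1 reports truthfully and the payoff is
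$$(\mathbf 1_{\{a_1=a_2\}}-h)\cdot(1,-1).\tag{1}$$
By Lemma 4(2), these equilibria are jointly measurable.

Suppose $h=1/k$. Let both players choose uniformly from $\{1/k,2/k,\dots,1\}$. Continue with payoff (1) if both locations lie in this set, and with $(-1,-1)$ otherwise. This is an SPE with payoff $0$. If $h=0$, let both choose uniformly from $[0,1]$ and always continue with (1). This too is an SPE with payoff $0$.

Conversely, let $h>0$, and consider an SPE with payoff $0$ and location distributions $\alpha_1,\alpha_2$. The continuation payoff $(-1,-1)$ has probability zero. So the continuation payoff after $(a_1,a_2)$ is (1) almost surely. Almost every location chosen by a player earns him $0$. By Fubini's theorem,
$$\alpha_2(\{a\})=h\ \text{ for }\alpha_1\text{-almost all }a,\qquad\alpha_1(\{a\})=h\ \text{ for }\alpha_2\text{-almost all }a.$$
By the first statement, $\alpha_1$ is carried by the finite set $K=\{a:\alpha_2(\{a\})=h\}$. Each point of $K$ is an atom of $\alpha_2$, so by the second statement it has $\alpha_1$-mass $h$. Hence $|K|\,h=1$.

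We have a test for $\Lambda\cup\{0\}$, and it is uniform because this set is countable. Intersecting with $(0,1]$ gives $\Lambda\in\mathcal U$.

The complement of $\Lambda$ is the union of $\{0\}$ and the projection of
$$\{(h,y):y\in\Lambda,\ h<y,\ y<h(1+y)\}.$$
For $y=1/k$, the inequalities say that $1/(k+1)<h<1/k$. Thus $y$ is a Borel function of $h$, and Lemmas 5(1) and 7 apply. ∎

Call a subset of $[0,1]^d\times\mathbb N^m$ *arithmetical* if it is defined by a formula built from polynomial inequalities by Boolean connectives and quantifiers over $\mathbb N$. By Gödel's arithmetization, every recursively enumerable relation on $\mathbb N$ is arithmetical.

**Lemma 9.** *Every arithmetical subset of a cube belongs to $\mathcal U$. If $F\subseteq H\times[0,1]^2$ is arithmetical, then $F^*$ has a polynomial test.*

*Proof.* For $F\subseteq[0,1]^d\times\mathbb N^m$, let $F^\sharp\subseteq[0,1]^{d+m}$ be obtained by replacing each integer coordinate $k_j$ by $b_j=1/k_j$. We show by induction on the defining formula that $F^\sharp\in\mathcal U$. Negations can be moved inward and absorbed in the inequalities $P\ge0$ and $P>0$.

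For an inequality, substitute $k_j=1/b_j$, multiply by a power of $b_1\cdots b_m$ to clear denominators, and intersect with $[0,1]^d\times\Lambda^m$. Lemmas 7 and 8 apply. Lemma 7 also handles conjunction and disjunction.

An existential quantifier over the last integer produces $\exists F^\sharp$. This set is Borel, and the least integer witness is a Borel function, so Lemma 5(1) applies. A universal quantifier produces
$$\forall\big(F^\sharp\cup\{b_m\notin\Lambda\}\big).$$
This set is a countable intersection of sections of $F^\sharp$, hence Borel. Lemmas 8, 7 and 5(2) put it in $\mathcal U$.

The last assertion follows from $F^*=\exists\forall F$ and Lemma 5. ∎

For $r\in[0,1]$, put
$$J(r)=\{m\in\mathbb N:\lfloor4^mr\rfloor\text{ is odd}\}.$$
Every $M\subseteq\mathbb N$ equals $J(\sum_{m\in M}4^{-m})$. The relation $m\in J(r)$ is arithmetical: it says that there are $k,l\in\mathbb N$ with $l=4^m$ and $2k-1\le lr<2k$.

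Fix $d\ge1$ and a computable list $B_1,B_2,\dots$ of the open boxes with rational vertices in $\mathbb R^{d+2}$. The set
$$F=\big\{(r,w,y,b)\in[0,1]^{1+d+2}:\ \exists k\ \forall j\ \big(2^k3^j\in J(r)\Rightarrow(w,y,b)\notin B_j\big)\big\}$$
is arithmetical. Its sections $F_r$ are exactly the $F_\sigma$ subsets of $[0,1]^{d+2}$. Put $U^d=F^*$. By Lemma 2(2), the sections $U^d_r$ are exactly the $\boldsymbol\Sigma^1_2$ subsets of $[0,1]^d$. By Lemma 9, $U^d$ has a polynomial test.

Take $d=n$, and add an unused parameter $w^*\in[0,1]^n$ to the starting point of this test. Apply Lemma 4 with $h=(r,w^*)$, $z=w$, $p=w^*$ and $q=w$. The resulting polynomial game satisfies
$$E(r,w^*)=\{w^*\}\cup U^n_r.$$
These are exactly the nonempty $\boldsymbol\Sigma^1_2$ subsets of $[0,1]^n$. ∎

### 5.5 Proofs of Corollaries 1–3

*Proof of Corollary 1.* We use two results of set theory.

- There is a formula $\exists Y\,\forall B\,\psi(X,X',Y,B)$ which, under the axiom of constructibility, defines a well-ordering of type $\omega_1$ of the subsets of $\mathbb N$. Here the displayed variables range over subsets of $\mathbb N$, and $\psi$ has only number quantifiers. This is due to Gödel; see Jech (2003, Chapter 25).
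- Under Martin's axiom and the negation of the continuum hypothesis, every $\boldsymbol\Sigma^1_2$ set is Lebesgue measurable (Martin and Solovay, 1970).

Each of the two hypotheses is consistent with ZFC if ZFC is consistent.

The set $F$ of points $(w_1,w_2,y,b)\in[0,1]^4$ satisfying $\psi(J(w_1),J(w_2),J(y),J(b))$ is arithmetical. Lemmas 9 and 4 give a two-player polynomial game with payoff set $F^*\cup\{0\}$. The game is built from the formula alone, and the description of its payoff set is proved in ZFC. Under the second hypothesis, this set is measurable.

Each fiber of $J$ is Lebesgue null, since it prescribes infinitely many binary digits. Under the first hypothesis, $\{w_1:(w_1,w_2)\in F^*\}$ is therefore null for every $w_2$, while $\{w_2:(w_1,w_2)\in F^*\}$ has measure one for every $w_1$. By Fubini's theorem, $F^*$ is not measurable. ∎

For the other two corollaries we use a two-player adaptation of the nonexistence example of Harris, Reny and Robson (1995).

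**Lemma 10.** *Let $\Gamma$ be a test with $T$ stages for $F\subseteq H$. There is a two-player game with $T+2$ stages and starting points $H$, of the same type apart from one binary action, that has an SPE at $h$ if and only if $h\in F$.*

*Proof.* Define a two-stage game $N$. At stage 1, player 1 chooses $a\in[-1,1]$ and player 2 chooses $b\in\{-2,1\}$. At stage 2, they choose $y_1,y_2\in[-1,1]$. (The intervals can be rescaled to $[0,1]$.) The payoffs are
$$u_1=-ab-2a^2+a^3y_1+y_2^2-1,\qquad u_2=by_1-(y_1-y_2)^2.$$

In any second-stage equilibrium, $y_2$ equals the mean of $y_1$. If $a\ne0$, then $y_1=y_2=\operatorname{sgn}a$, and the payoff is $(-ab-2a^2+|a|^3,\ b\operatorname{sgn}a)$. If $a=0$, player 1 receives at most $0$. He receives $0$ only if $y_1=y_2=1$ surely or $y_1=y_2=-1$ surely, and then player 2 receives $\pm b$.

Suppose that $N$ has an SPE, and let $\bar b$ be the mean of $b$.

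- If $\bar b\ne0$, player 1 can earn a positive amount, and only with $a$ of sign opposite to $\bar b$. Player 2's unique best reply then also has sign opposite to $\bar b$, a contradiction.
- If $\bar b=0$, the actions $a\ne0$ earn negative amounts with supremum $0$. So player 1 chooses $a=0$ and earns $0$. Both values of $b$ are used, and they give player 2 the payoffs $\pm1$ and $\pm2$. She is not indifferent, again a contradiction.

Now play $N$ and then $\Gamma[0,(0,1)]$, adding the payoffs. If $h\notin F$, the second part always has equilibrium payoff $0$. An SPE at $h$ would then restrict to an SPE of $N$, so there is none.

If $h\in F$, play an equilibrium with payoff $(0,1)$ in the second part exactly when $(a,b)=(0,1)$, and one with payoff $0$ otherwise. At stage 2, play $y_1=y_2=\operatorname{sgn}a$ if $a\neq0$, and $y_1=y_2=\operatorname{sgn}b$ if $a=0$. At stage 1, let $a=0$, and let $b=1$ with probability $2/3$. Then $\bar b=0$, so player 1 cannot gain by deviating. Both actions give player 2 the payoff $2$. This is an SPE at $h$. ∎

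*Proof of Corollary 2.* For (1), apply Lemma 10 to the polynomial test for $U^1$. The set
$$C_0=\{r:(r,r)\notin U^1\}$$
differs from every section of $U^1$, so it is not $\boldsymbol\Sigma^1_2$. Hence $U^1$ is neither analytic nor coanalytic.

For (2), let $K\subseteq\mathbb N$ be recursively enumerable but not recursive. The set $\{h:\exists k\,(k\in K\text{ and }kh=1)\}$ is arithmetical. Apply Lemmas 9 and 10. ∎

*Proof of Corollary 3.* The complement of $C_0$ is $\boldsymbol\Sigma^1_2$. Hence $C_0=\{r:B_r=[0,1]\}$ for some analytic set $B\subseteq[0,1]^2$. By Lemmas 2(1), 6(1) and 5(1), $B$ has a smooth two-stage test. Lemma 10 gives a four-stage game that has an SPE at exactly the starting points in $B$.

Let $C_1$ be the set of $r$ such that this game, restricted to the starting points $\{r\}\times[0,1]$, has an SPE. Clearly $C_1\subseteq C_0$. In the notation of Section 5.3.1, $r\in C_1$ if and only if there is $d\in D$ with $(d,h)\notin W$ for every history $h$ that starts in $\{r\}\times[0,1]$. So $C_1$ is $\boldsymbol\Sigma^1_2$, whereas $C_0$ is not. Any $r\in C_0\setminus C_1$ gives the required game. ∎

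### 5.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take the three-stage game of Section 5.3.3, and add payoff-irrelevant uniform signals at stages 1 and 3. Every SPE remains one if the signals are ignored.

Conversely, the argument in Lemma 4 that there are no other payoffs applies unchanged. An SPE either has payoff $w^*$, or has payoff $w$ and restricts to an SPE with payoff $0$ of the test for $\forall F$, with the signals added, at some $(w,y)$. In the latter case, suppose that $(w,y,b)\notin F$ for some $b$. By choosing $b$, player 2 would obtain $1$ in that test after every first-stage signal, since nobody moves after the last signal. This is impossible, so $w\in F^*=C$. ∎

*Proof of Proposition 2.* Write $C=F^*$, where $F=\bigcup_kF_k\subseteq[0,1]^3$ and each $F_k$ is closed. Fix $w^*\in C$. Let $\kappa\ge0$ be continuous on $[0,1]^4$ with zero set
$$([0,1]^3\times\{0\})\cup\bigcup_k(F_k\times\{1/k\}).$$
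In the game below, stopping is an isolated action that makes all later moves irrelevant. As in the example of Luttmer and Mariotti (2003), Nature's law degenerates at some histories.

1. Player 2 stops with payoff $(w^*,0)$, or chooses $(w,y)\in[0,1]^2$. In the latter case, $(w,0)$ is added to all payoffs below.
2. Player 1 chooses $b\in[0,1]$.
3. Player 2 stops with $(1,-1)$, or chooses $\ell\in[0,1]$.
4. Player 1 may stop with $(0,-2)$.
5. Player 2 may stop with $(-1,0)$.
6. Nature draws $s$ from $\frac12\delta_\ell+\frac12\delta_{-\ell}$.
7. Player 1 may stop with $(-1,1)$.
8. Player 2 chooses between $(1,-1)$ and $(-2,-1)$.

At stages 7 and 8, $\kappa=\kappa(w,y,b,\ell)$ is subtracted from both payoffs.

Consider pure equilibria, and omit the term $(w,0)$. Before $\kappa$ is subtracted, the equilibrium payoffs from stage 7 are $(1,-1)$ and $(-1,1)$. From stage 6, the only additional one is $0$, and it is available exactly when $\ell>0$.

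Player 1 continues at stage 4 only if player 2 then continues at stage 5 and both receive nonnegative payoffs. This requires $\ell>0$ and $\kappa=0$, and hence $(w,y,b)\in F$. Working backwards:

- from stage 4, the payoff is $(0,-2)$ or $0$;
- from stage 3, it is $(1,-1)$ or $0$, and $0$ requires $(w,y,b)\in F$;
- from stage 2, it is $(1,-1)$ or $0$, and $0$ requires $(w,y,b)\in F$ for every $b$.

Player 2 can secure $0$ at stage 1. So every pure SPE payoff lies in $C\times\{0\}$.

Conversely, fix $(\bar w,\bar y)$ with $(\bar w,\bar y,b)\in F$ for all $b$. Call a history *good* if $(w,y)=(\bar w,\bar y)$, $\ell>0$ and $\kappa=0$. At good histories, nobody stops at stages 4 and 5. From stage 7, the players follow the equilibrium $(1,-1)$ if $s>0$, and $(-1,1)$ otherwise. At all other histories, they stop at stages 4 and 5, and follow the equilibrium $(1,-1)$ from stage 7.

At stage 3, player 2 stops unless $(w,y)=(\bar w,\bar y)$. In that case she chooses $\ell=1/k$ for the least $k$ with $(\bar w,\bar y,b)\in F_k$. Player 1 always chooses $b=0$, and player 2 chooses $(\bar w,\bar y)$ at stage 1. These strategies are Borel, and no one-step deviation is profitable. The payoff is $(\bar w,0)$. ∎

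## References

Aliprantis, C. D. and K. C. Border (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.

Aumann, R. J. and M. Maschler, with R. E. Stearns (1995). *Repeated Games with Incomplete Information*. MIT Press.

Barelli, P. and J. Duggan (2021). Subgame-perfect equilibrium in games with almost perfect information: Dispensing with public randomization. *Theoretical Economics* 16, 1221–1248.

Datta, R. S. (2003). Universality of Nash equilibria. *Mathematics of Operations Research* 28, 424–432.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

Harris, C. (1985). Existence and characterization of perfect equilibrium in games of perfect information. *Econometrica* 53, 613–628.

Harris, C., P. Reny and A. Robson (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. *Econometrica* 63, 507–544.

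He, W. and Y. Sun (2015). Dynamic games with almost perfect information. arXiv:1503.08900.

He, W. and Y. Sun (2020). Dynamic games with (almost) perfect information. *Theoretical Economics* 15, 811–859.

Hellwig, M. and W. Leininger (1987). On the existence of subgame-perfect equilibrium in infinite-action games of perfect information. *Journal of Economic Theory* 43, 55–75.

Jech, T. (2003). *Set Theory*, 3rd ed. Springer.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lehrer, E., E. Solan and Y. Viossat (2011). Equilibrium payoffs of finite games. *Journal of Mathematical Economics* 47, 48–53.

Levy, Y. J. (2016). Projections and functions of Nash equilibria. *International Journal of Game Theory* 45, 435–459.

Luttmer, E. G. J. and T. Mariotti (2003). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A comment. *Econometrica* 71, 1909–1911.

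Martin, D. A. and R. M. Solovay (1970). Internal Cohen extensions. *Annals of Mathematical Logic* 2, 143–178.

Prikry, K. and W. D. Sudderth (2016). Measurability of the value of a parametrized game. *International Journal of Game Theory* 45, 675–683.

Simon, L. K. and W. R. Zame (1990). Discontinuous games and endogenous sharing rules. *Econometrica* 58, 861–872.

Stein, N. D., A. Ozdaglar and P. A. Parrilo (2008). Separable and low-rank continuous games. *International Journal of Game Theory* 37, 475–504.

Vigeral, G. A characterization of sets of equilibrium payoffs of finite games with at least 3 players. Preprint, Université Paris-Dauphine.

Vigeral, G. and Y. Viossat (2016). Semi-algebraic sets and equilibria of binary games. *Operations Research Letters* 44, 19–24.
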